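\documentclass{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Mnat}{$\mathrm{M}^\natural$}
\newcommand{\eps}{\varepsilon}

\title{Sharp efficiency rates for the ascending auction\\ with substitutes and random supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ascending auction that sells $m$ objects, each available in at least $B$ copies, at buyer-optimal Walrasian prices. There are $n$ buyers who bid through proxies, and their valuations and bids are strong gross substitutes with demand at most $d$. The auction is not truthful, and its equilibria can lose a constant fraction of the optimal welfare however large $B$ is.

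We show that a little randomness in the supply removes almost all of this loss. If the auctioneer secretly withholds a suitable random number of copies of each object, at most $O(d\log(nmB))$, then every equilibrium loses only an $O(d\log(nmB)/B)$ fraction of the welfare, including the withheld copies. Private values may be arbitrarily correlated, and buyers may overbid. For even $d$, every lottery that withholds at most half of the supply loses $\Omega(d\log(B/d)/B)$ in some equilibrium of some market.

More generally, suppose that the supply distribution is smooth at a scale $\sigma\ge 5d$, outside an event of probability at most $1/(n\sigma B)$. Then the relative loss is $O(d^2/(\sigma B))$, and this rate is tight. For binomial supply, fixed $d$, and $n,m$ polynomial in $B$, it improves the bound $\widetilde O(B^{-1/2})$ of Cole and Tao to $\widetilde O(B^{-3/2})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

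An auctioneer owns $b_i$ identical copies of each object $i$ in a set $\Omega$ of $m$ \emph{objects}, and faces a set $N$ of $n$ \emph{buyers}. No buyer wants, or may bid for, more than $d$ items. The possible \emph{bundles} therefore form the set
\[
X\coloneqq\{y\in\Z_+^\Omega : |y|\le d\},\qquad\text{where } |y|\coloneqq\sum_{i\in\Omega}y_i .
\]
Buyer $j$ has a private \emph{valuation} $v_j\colon X\to\R_+$ with $v_j(0)=0$, and her \emph{utility} for bundle $y$ at prices $p$ is $v_j(y)-p\cdot y$. Throughout, valuations are \emph{strong gross substitutes} or, equivalently, \Mnat-concave. We recall the definition in Section~\ref{sec:mono}. The basic example is a \emph{truncated additive} valuation, where each copy of object $i$ is worth $v_{ij}$ and only the best $d_j\le d$ items of a bundle count.

A \emph{Walrasian equilibrium} consists of prices $p\ge0$ and a feasible allocation such that each buyer receives a bundle of maximum utility and each object of positive price is sold out. Its allocation maximizes welfare. There is a component-wise smallest, or \emph{buyer-optimal}, Walrasian price vector, and an ascending auction finds it \cite{GS00,Aus06}. For truncated additive valuations, Eickhoff, McCormick, Peis, Rieken and Vargas Koch \cite{EMPRV} implement each step of this auction with one maximum flow computation. They also prove that its prices can only rise when supply shrinks or demand grows.

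\paragraph{Strategic buyers.}
The auction maximizes the \emph{reported} welfare, but buyers need not report truthfully. Eickhoff et al.\ give a truncated additive market in which lying pays and in which no prices per object reproduce the VCG payments. They also show that a single unit of supply or demand can move the prices from zero to the buyers' full values. Because of this sensitivity, size alone does not make the market efficient. The following is a version of a well-known example of \emph{demand reduction} \cite{Swi01,ACPRW,BLNP}.

\begin{example}\label{ex:reduction}
There are $B$ copies of one object and $B$ buyers of demand two. Half of the buyers value a copy at $3$ and the others at $2$. Let each buyer bid her value for one copy only. Then everybody gets one copy at price zero. A buyer who wins a second copy raises the price to at least $2$ and is worse off. So these bids form a Nash equilibrium, and for every even $B$ it attains only $5/6$ of the optimal welfare.
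\end{example}

The example depends on the buyers knowing the supply exactly. We ask how much uncertainty is needed to rule out \emph{all} inefficient equilibria, and how quickly the inefficiency then disappears.

\subsection{Our contribution}

We answer both questions for the proxy version of the auction, in which each buyer submits a strong gross substitutes bid on $X$ before learning the supply.

Roughly, a supply distribution is smooth at scale $\sigma$ if one more copy of an object changes the probability by a factor of at most $e^{\pm1/\sigma}$, outside a tail event. Suppose that $\sigma\ge5d$, that the tail event has probability at most $1/(n\sigma B)$, and that outside it each object has at least $B$ copies. Our main result, Theorem~\ref{thm:main}, shows that every equilibrium then loses at most a fraction
\[
O\Big(\frac{d^2}{\sigma B}\Big)
\]
of the optimal welfare. The constant is absolute, and $n$ and $m$ enter only through the tail condition. Apart from finite expectations, we assume nothing about the distribution of the valuations. The theorem covers Bayes--Nash and coarse correlated equilibria, and it allows overbidding.

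The bound is useful already at $\sigma=5d$, where one buyer can still move prices substantially. Noise on this scale is cheap enough for the auctioneer to create. By withholding $O(d\log(nmB))$ copies of each object at random, the auctioneer secures a $1-O(d\log(nmB)/B)$ fraction of the welfare of the \emph{full} supply in every equilibrium (Theorem~\ref{thm:withhold}). The auction itself is unchanged. In particular, it still charges one price per object.

Both rates are essentially best possible. The rate $d^2/(\sigma B)$ is attained with one object, truncated additive valuations and a suitable tie-breaking rule. For even $d$, no lottery that withholds at most half of the supply guarantees a loss of smaller order than $d\log(B/d)/B$. We also show that the kind of uncertainty matters. A supply that is uniform on $\sigma$ consecutive values can lose $\Omega(1/\sigma)$. Random participation of the buyers can lose $\Omega(B^{-1/2})$ with just two objects, while binomial supply noise of the same magnitude gives $\widetilde O(B^{-3/2})$.

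Section~\ref{sec:auction} defines the game and states the results. Section~\ref{sec:mono} develops the monotonicity properties on which the analysis rests. Section~\ref{sec:efficient} proves the upper bounds and Section~\ref{sec:lower} the lower bounds.

\subsection{Known results and related work}

Roberts and Postlewaite \cite{RP76} showed that, under a regularity condition, the gain from manipulating Walrasian prices vanishes in large economies. See \cite{AB19} for a modern treatment. Fast rates of convergence to efficiency are known for a \emph{single} good. Rustichini, Satterthwaite and Williams \cite{RSW94} bound the relative loss of double auctions with $n$ unit traders by $O(n^{-2})$. Cripps and Swinkels \cite{CS06} come arbitrarily close to this exponent with multi-unit traders. Both results need assumptions on the distribution of values.

For several goods, Babaioff, Lucier, Nisan and Paes Leme \cite{BLNP} prove that equilibria of the Walrasian mechanism attain a quarter of the optimal welfare if buyers have gross substitutes valuations and do not overbid. Swinkels \cite{Swi01} used uncertain supply or participation to obtain asymptotic efficiency for one good. Feldman, Immorlica, Lucier, Roughgarden and Syrgkanis \cite{FILRS} obtain the rate $O(n^{-1/2})$ for simultaneous uniform price auctions with a fixed number of goods and random participation. First-price auctions with large supply are analyzed in \cite{HSV26}.

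The closest work is by Cole and Tao \cite{CT16}, who study the game that we study. They assume that every conditional point probability of the supply of an object is at most $1/\sigma$, that expected values are bounded, and that the optimal welfare is $\Omega(n)$. They bound the relative loss by $O(\log\sigma/\sigma)$, with a constant that contains the factor $\binom{m+d+1}{m}$. For binomial supply this is $O(\log B/\sqrt B)$. Their result holds for every rule that selects Walrasian prices, while ours concerns the buyer-optimal rule. We also ask more of the supply distribution, and Section~\ref{sec:sharp-top} shows that some such requirement is necessary. Their proof shows that each buyer's influence on the prices is small and adds up these influences. Ours does not need the influence to be small. To our knowledge, no rate faster than $1/\sigma$ was known in this model for more than one object.

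The idea that uncertain or adjustable quantities restrict the equilibria of a uniform price auction is classical \cite{KM89,McA07}. Our smoothness condition and our lottery are borrowed from differential privacy \cite{DMNS}. The usual route from privacy to incentives \cite{MT07} needs $\sigma\gg d$, and we do not take it. The price monotonicity of \cite{EMPRV} was extended to strong gross substitutes in \cite{ENPRVV}.

\section{An ascending auction with random supply}\label{sec:auction}

\subsection{Bids, prices and equilibria}

Each buyer $j$ submits a \emph{bid} $\beta_j$, which may be any valuation. A proxy answers the auctioneer's queries according to this bid. For a supply $b\in\Z_+^\Omega$, the maximum reported welfare is
\[
W(b)\coloneqq\max\Big\{\sum_{j\in N}\beta_j(x_j) : x_j\in X,\ \sum_{j\in N}x_j\le b\Big\}.
\]
The auction returns a maximizing allocation $x(b)$, with ties broken by an arbitrary fixed rule, together with the buyer-optimal Walrasian prices $p(b)$ of the bids. We write $x_{ij}(b)$ for the number of copies of $i$ that $j$ receives, and $\chi_i$ for the $i$-th unit vector. It is known (see \cite{GS99} and \cite[Section~4]{CT16}) that
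\begin{equation}\label{eq:price}
p_i(b)=W(b+\chi_i)-W(b),
\end{equation}
and that $p(b)$ forms a Walrasian equilibrium of the bids with every maximizing allocation.

Let $U_j(q)\coloneqq\max_{y\in X}(\beta_j(y)-q\cdot y)$ be the reported indirect utility. Then
\begin{equation}\label{eq:dual}
W(b)\le\sum_{j\in N}U_j(q)+q\cdot b\quad\text{for all }q\ge0,\text{ with equality if $q$ is Walrasian for $b$.}
\end{equation}
We write $V_j$ and $\OPT$ for the analogues of $U_j$ and $W$ under the true valuations. Buyer $j$ obtains utility $u_j(b)\coloneqq v_j(x_j(b))-p(b)\cdot x_j(b)$, and the \emph{social welfare} is $\SW(b)\coloneqq\sum_j v_j(x_j(b))$. Let $\bar v_j\coloneqq\max_{y\in X}v_j(y)$.

A superscript $j$, as in $W^j$ and $p^j$, refers to the market in which $\beta_j$ is replaced by $v_j$. A superscript $-j$ refers to the market without $j$. If buyer $j$ alone switches to her true valuation, she thus obtains utility $V_j(p^j(b))\ge0$.

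Now let the valuations and bids be random with any joint distribution, independent of the random supply $b$, and let $\E[\bar v_j]<\infty$ for all $j$. We call this distribution an \emph{equilibrium} if
\begin{equation}\label{eq:eq}
\E[u_j(b)]\ge\E[V_j(p^j(b))]\qquad\text{for all }j\in N.
\end{equation}
This only asks that nobody gains by always bidding truthfully. It holds in every Nash, Bayes--Nash and coarse correlated equilibrium. The same is true if bids are restricted to a finite set that contains the true valuations, in which case mixed equilibria exist. Our lower bounds use exact pure equilibria, in which no deviation of any kind is profitable.

\subsection{Smooth supply}

Let $B>0$ and let $\sigma$ be a positive integer. A supply distribution with probability mass function $f$ is \emph{$(B,\sigma,\eta)$-smooth} if there is an integer box $Q=\{b:\underline b\le b\le\overline b\}$ such that
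\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\underline b_i\ge B$ for all $i\in\Omega$,
\item $f(b)\le e^{1/\sigma}f(b')$ whenever $b,b'\in Q$ and $b'=b\pm\chi_i$ for some $i$, and
\item with probability at least $1-\eta$, the supply lies in $Q^\circ\coloneqq\{b:\underline b_i+3\sigma\le b_i<\overline b_i\text{ for all }i\}$.
\end{enumerate}
The supplies of different objects may be correlated.

\begin{theorem}\label{thm:main}
Let valuations and bids be strong gross substitutes with demand at most $d$, and let the supply be $(B,\sigma,\eta)$-smooth with $\sigma\ge5d$. Then every equilibrium satisfies
\[
\E[\SW(b)]\ \ge\ \Big(1-\frac{400\,d^2}{\sigma B}-20\,nd^2\eta\Big)\,\E[\OPT(b)].
\]
\end{theorem}

In the two applications below we write $\lambda\coloneqq\lceil\ln(2nmdB)\rceil$.

\begin{corollary}\label{cor:binomial}
Let the supplies be independent and binomial with parameters $4B$ and $1/2$, where $B\ge900d^2\lambda$. Then every equilibrium loses at most an $O(d^2\sqrt\lambda/B^{3/2})$ fraction of $\E[\OPT(b)]$.
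\end{corollary}

At the other extreme, if $\sigma=\Omega(B/\lambda)$ and $\eta\le1/(nB^2)$, Theorem~\ref{thm:main} gives $O(d^2\lambda/B^2)$. Up to the logarithm, this is the quadratic rate known for one good.

\subsection{Withholding a few copies}

If the supply is fixed and known, the auctioneer can make it smooth.

\begin{algorithm}[H]
\SetAlgoRefName{Withholding Auction}
\KwIn{Supply $b^0$ with $b^0_i\ge B$ for all $i\in\Omega$, demand bound $d$}
\KwOut{Prices and an allocation}
Set $\sigma\coloneqq5d$ and $M\coloneqq\sigma(\lambda+3)$\\
Let the buyers submit their bids to the proxies\\
Independently for each $i$, draw $w_i\in\{0,\dots,2M\}$ with $\Pr[w_i=k]$ proportional to $e^{-|k-M|/\sigma}$\\
Run the ascending auction with supply $b\coloneqq b^0-w$\\
\Return{$p(b)$ and $x(b)$}
\caption{}
\end{algorithm}

\begin{theorem}\label{thm:withhold}
Let valuations and bids be strong gross substitutes with demand at most $d$, and let $B\ge20d(\lambda+3)$. Then every equilibrium of the Withholding Auction satisfies
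\[
\E[\SW(b)]\ \ge\ \Big(1-\frac{20\,d\,(\lambda+12)}{B}\Big)\,\E[\OPT(b^0)].
\]
\end{theorem}

Neither the factor $d$ nor a logarithmic factor can be avoided.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ be even and let there be $B\ge2d$ copies of one object. For every lottery that withholds at most $B/2$ copies, there are a market with $2B$ buyers and a pure Nash equilibrium with
\[
\E[\SW(b)]\ \le\ \Big(1-\frac{d\ln(B/d)}{2600\,B}\Big)\,\OPT(B).
\]
\end{theorem}

The two bounds have the same order when $n$ and $m$ are polynomial in $B$ and $d\le B^{1-\Omega(1)}$.

\section{Monotonicity}\label{sec:mono}

In this section the bids are fixed. They may be any real-valued \Mnat-concave functions on $X$.

Put $\chi_0\coloneqq0$, and put $y_0\coloneqq-|y|$ for $y\in\Z^\Omega$. A function $g\colon\Z^\Omega\to\R\cup\{-\infty\}$ is \emph{\Mnat-concave} if it has the following \emph{exchange property}. For all $y,\tilde y$ with finite value and every $a\in\Omega\cup\{0\}$ with $y_a>\tilde y_a$, there is a \emph{partner} $a'\in\Omega\cup\{0\}$ with $y_{a'}<\tilde y_{a'}$ and
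\begin{equation}\label{eq:exchange}
g(y)+g(\tilde y)\le g(y-\chi_a+\chi_{a'})+g(\tilde y+\chi_a-\chi_{a'}).
\end{equation}
Functions on $X$ are extended by $-\infty$. \Mnat-concavity is preserved by adding a separable concave function, and by supremal convolution as long as the value $+\infty$ does not occur \cite[Chapter~6]{Mur03}. Hence $W$ is \Mnat-concave, being the convolution of the bids with the function that is zero on $\Z_+^\Omega$.

\subsection{Prices, demand and allocations}

The three lemmas of this subsection are consequences of \eqref{eq:exchange} of a familiar kind. Parts (a) and (d) of the first are the monotonicity properties of \cite{EMPRV,ENPRVV}. We prove them in the form that we need.

\begin{lemma}\label{lem:prices}
Let $0\le s\le b$ and $i,c\in\Omega$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $p_c(b)\le p_c(s)$.
\item If $L$ is an integer with $|b-s|\le L\le b_c$, then $p_c(s)\le p_c(b-L\chi_c)$.
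\item $0\le p_c(b)-p_c(b+\chi_i)\le p_i(b)-p_i(b+\chi_i)$.
\item $p^{-j}_c(b)\le p_c(b)$ for all $j\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $t\in\Z_+^\Omega$ we have
\begin{equation}\label{eq:core}
p_c(t+\chi_c)\le p_c(t+\chi_i)\le p_c(t).
\end{equation}
For the right inequality, apply \eqref{eq:exchange} to $W$ at $t+\chi_i+\chi_c$ and $t$, with $a=c$. The partner must be $0$. For the left inequality, apply it at $t+2\chi_c$ and $t+\chi_i$, with $a=c$. The partner is $i$ or $0$, and both give the same bound.

Part (a) follows from the right inequality. For (b), start from $s$ and replace the missing copies of other objects by missing copies of $c$, one at a time. By the left inequality, $p_c$ does not decrease. We end at $b-|b-s|\chi_c$ and then apply (a). For (c), note that \eqref{eq:price} gives $p_c(b)-p_c(b+\chi_i)=p_i(b)-p_i(b+\chi_c)$, and use \eqref{eq:core} with $i$ and $c$ exchanged. For (d), let $y=x_j(b)$. Buyer $j$ may keep $y$ at supply $b+\chi_c$, so $p_c(b)\ge p_c^{-j}(b-y)\ge p_c^{-j}(b)$.
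\end{proof}

Let $z_j(b)$ be the lexicographically smallest bundle that maximizes $v_j(y)-p(b)\cdot y$. It is the \emph{true} demand of $j$ at the prices produced by the bids.

\begin{lemma}\label{lem:demand}
We have $z_{ij}(b)\le z_{ij}(b+\chi_i)$ for all $b$, $i$ and $j$.
\end{lemma}

\begin{proof}
Let $z=z_j(b)$, $\tilde z=z_j(b+\chi_i)$ and $\delta=p(b)-p(b+\chi_i)$, and set $\delta_0=0$. Suppose that $z_i>\tilde z_i$, and let $c$ be a partner of $i$ in \eqref{eq:exchange} for $v_j$. Replace $z$ by $z-\chi_i+\chi_c$ and $\tilde z$ by $\tilde z+\chi_i-\chi_c$. The sum of the two utilities, each at its own prices, grows by at least $\delta_i-\delta_c$. This is nonnegative by Lemma~\ref{lem:prices}(c). So both new bundles are maximizers as well. One of them is lexicographically smaller than the bundle it replaces, a contradiction.
\end{proof}

\begin{lemma}\label{lem:allocation}
Suppose that the maximizing allocations for the supplies $s$ and $\tilde s$ are unique. If $\tilde s_i\le s_i$ for all $i\ne c$ and $|\tilde s|\ge|s|$, then $x_{cj}(s)\le x_{cj}(\tilde s)$ for all $j\in N$.
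\end{lemma}

\begin{proof}
In the bid of $j$, rename object $c$ to a new object $c'$. Let $\Psi(y,t)$ be the maximum reported welfare when the objects of $\Omega$ have supply $y$ and $j$ receives exactly $t$ copies of $c'$. As a convolution, $\Psi$ is \Mnat-concave.

Suppose that $t\coloneqq x_{cj}(s)$ exceeds $\tilde t\coloneqq x_{cj}(\tilde s)$. Apply \eqref{eq:exchange} at $(s-t\chi_c,t)$ and $(\tilde s-\tilde t\chi_c,\tilde t)$, with $a=c'$. The hypotheses exclude every partner other than $c$. Therefore
\[
W(s)+W(\tilde s)\le\Psi\big(s-(t-1)\chi_c,\,t-1\big)+\Psi\big(\tilde s-(\tilde t+1)\chi_c,\,\tilde t+1\big).
\]
The terms on the right are values of feasible allocations for $s$ and $\tilde s$ that differ from the maximizing ones. This contradicts uniqueness.
\end{proof}

\subsection{Few buyers are marginal}

From now on let $K\coloneqq5d$ and $L\coloneqq K+2d=7d$. For a supply $b$ with all entries at least $L$, define
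\begin{align*}
\Gamma_c(b)&\coloneqq p_c(b-L\chi_c)-p_c(b),\\
\Lambda_j(b)&\coloneqq\max_{i\in\Omega,\ 1\le k\le K}\Big[W(b-k\chi_i)-\beta_j(x_j(b))-W^{-j}\big(b-k\chi_i-x_j(b)\big)\Big].
\end{align*}
Both are nonnegative. The \emph{gap} $\Gamma_c$ measures how sensitive the price of $c$ is to its own supply. The number $\Lambda_j$ is the reported welfare that is lost if $j$ has to keep her bundle while up to $K$ copies of one object disappear.

The worst such object may be different for each buyer, and one missing copy can set off a long chain of exchanges. Nevertheless, each gap has to be counted only $K$ times. This is why the main term in Theorem~\ref{thm:main} does not depend on $m$. The counting is similar in spirit to the sparse preservers for disjoint paths in \cite{BDGLPR}.

\begin{lemma}\label{lem:marginal}
If all entries of $b$ are at least $L$, then $\sum_{j\in N}\Lambda_j(b)\le K\sum_{c\in\Omega}\Gamma_c(b)$.
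\end{lemma}

\begin{proof}
Write $x=x(b)$ and $p=p(b)$. We may assume that the maximizing allocation is unique for every supply. Indeed, replace each $\beta_j(y)$ by $\beta_j(y)-\eps\|y-x_j\|_1+\gamma_j\cdot y$, where the vectors $\gamma_j$ are generic and small compared to $\eps$. The new bids are \Mnat-concave, distinct allocations have distinct values, and $x$ is the maximizer for $b$. With $x$ fixed, both sides of the claimed inequality are continuous in the bids, so we can let $\eps$ tend to zero.

Fix $j$ and $s=b-k\chi_i$ with $1\le k\le K$. Let $y=x_j(s)$ and $t=s-x_j$, and let $A=(x_j-y)^+$ and $C=(y-x_j)^+$ be the component-wise positive parts. Then
\[
W(s)=\beta_j(y)+W^{-j}(t-C+A),
\]
and $|b-(t-C)|\le K+2d=L$. We claim the following three inequalities:
\begin{align*}
\beta_j(y)-\beta_j(x_j)&\le p\cdot C-p\cdot A,\\
W^{-j}(t-C+A)-W^{-j}(t-C)&\le\sum_{c\in\Omega}A_c\,p_c(b-L\chi_c),\\
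W^{-j}(t-C)-W^{-j}(t)&\le-p\cdot C.
\end{align*}
The first holds because $x_j$ maximizes the reported utility of $j$ at prices $p$. For the second, add the items of $A$ one at a time. Every intermediate supply lies between $t-C$ and $b$, so parts (d) and (b) of Lemma~\ref{lem:prices} apply. For the third, note that $t\le b-x_j$. By Lemma~\ref{lem:prices}(a) for the market without $j$, the left side is at most $W^{-j}(b-x_j-C)-W^{-j}(b-x_j)$. This is at most $-p\cdot C$ by \eqref{eq:dual}, because $p$ is Walrasian for that market at supply $b-x_j$.

Adding the three inequalities gives
\begin{equation}\label{eq:keep}
W(s)-\beta_j(x_j)-W^{-j}(s-x_j)\le\sum_{c\in\Omega}A_c\,\Gamma_c(b).
\end{equation}
By Lemma~\ref{lem:allocation}, both $y_c$ and $x_{cj}$ are at least $x_{cj}(b-K\chi_c)$. Hence
\[
A_c\le a_{cj}\coloneqq x_{cj}(b)-x_{cj}(b-K\chi_c).
\]
This bound does not depend on $i$ or $k$. So \eqref{eq:keep} yields $\Lambda_j(b)\le\sum_c a_{cj}\Gamma_c(b)$.

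It remains to show that $\sum_j a_{cj}\le K$. This is clear if $c$ is sold out at supply $b-K\chi_c$. Otherwise $p_c(b-K\chi_c)=0$, so $W(b)=W(b-K\chi_c)$ by Lemma~\ref{lem:prices}(a). By uniqueness the two allocations then coincide, and the sum is zero.
\end{proof}

\section{Equilibria are nearly efficient}\label{sec:efficient}

The \emph{regret} of buyer $j$ is the amount by which she misses her best utility at the final prices:
\[
r_j(b)\coloneqq V_j(p(b))-u_j(b)\ge0 .
\]
We have $\SW(b)=\sum_j u_j(b)+p(b)\cdot b$. So \eqref{eq:dual}, applied to the true valuations, gives
\begin{equation}\label{eq:loss}
\OPT(b)-\SW(b)\le\sum_{j\in N}r_j(b).
\end{equation}
Let $\Delta_j(b)\coloneqq p^j(b)-p(b)$ be the change in prices when $j$ switches to her true valuation. Since $V_j(p^j(b))\ge V_j(p(b))-z_j(b)\cdot\Delta_j(b)$, the equilibrium condition \eqref{eq:eq} implies
\begin{equation}\label{eq:regret}
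\E[r_j]\le\E[z_j\cdot\Delta_j].
\end{equation}
We will bound the right side by \emph{half of the left side}, plus a term controlled by Lemma~\ref{lem:marginal}. In the next two subsections, valuations and bids are fixed, the supply is $(B,\sigma,\eta)$-smooth with $\sigma\ge K$, and $\E_b$ is the expectation over the supply. All entries of a supply in $Q^\circ$ are at least $3\sigma\ge L$.

\subsection{Price impact is bounded by regret}

Define the potential $\Phi_j(b)\coloneqq W^j(b)-W(b)$. By \eqref{eq:price}, the price impact of $j$ is its discrete gradient:
\begin{equation}\label{eq:gradient}
\Delta_{ij}(b)=\Phi_j(b+\chi_i)-\Phi_j(b).
\end{equation}
Part (b) of the next lemma says that the regret, together with $\Lambda_j$, bounds the \emph{sum} of the impacts at up to $K$ consecutive supplies.

\begin{lemma}\label{lem:window}
Let $i\in\Omega$ and $j\in N$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
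\item $\Delta_{ij}(b)\le\bar v_j$ for all $b\ge0$.
\item $\Phi_j(b)-\Phi_j(b-k\chi_i)\le r_j(b)+\Lambda_j(b)$ for all $b\in Q^\circ$ and $1\le k\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $W^j(b+\chi_i)\le\bar v_j+W^{-j}(b+\chi_i)$ and $W^j(b)\ge W^{-j}(b)$. Thus $p_i^j(b)\le\bar v_j+p_i^{-j}(b)$, and (a) follows from Lemma~\ref{lem:prices}(d).

For (b), write $x_j=x_j(b)$, $p=p(b)$ and $s=b-k\chi_i$. Apply \eqref{eq:dual} with $q=p$, as an inequality for $W^j$ and as an equation for $W$. This gives
\[
\Phi_j(b)\le V_j(p)-U_j(p)=r_j(b)+v_j(x_j)-\beta_j(x_j).
\]
On the other hand, $W^j(s)\ge v_j(x_j)+W^{-j}(s-x_j)$. By the definition of $\Lambda_j$, it follows that
\[
\Phi_j(s)\ge v_j(x_j)-\beta_j(x_j)-\Lambda_j(b).
\]
Subtracting the second bound from the first proves (b).
\end{proof}

The impacts can have either sign. We therefore use the following form of summation by parts.

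\begin{lemma}\label{lem:parts}
Let $\omega\colon\Z\to\R_+$ have finite support. Let $\phi$ be real-valued and $G\ge0$, and suppose that $\phi(t)-\phi(t-k)\le G(t)$ for $1\le k\le K$ whenever $\omega(t-1)>0$. Then
\[
\sum_t\omega(t)\big(\phi(t+1)-\phi(t)\big)\le\sum_t\Big(\frac{\omega(t-1)}{K}+\big(\omega(t-1)-\omega(t)\big)^+\Big)G(t).
\]
\end{lemma}

\begin{proof}
Each side is the integral over $\theta>0$ of the same expression with $\omega$ replaced by the indicator of $\{\omega>\theta\}$. So we may assume that $\omega$ is the indicator of a finite set.

Choose a residue class modulo $K$ uniformly at random. Cut each maximal interval of the set just before every member of this class. Each piece $\{t-k,\dots,t-1\}$ has $k\le K$ elements and contributes $\phi(t)-\phi(t-k)\le G(t)$ to the left side. If $\omega(t-1)=1$ and $\omega(t)=0$, then some piece ends at $t-1$. If $\omega(t-1)=\omega(t)=1$, this happens with probability $1/K$. Taking expectations proves the claim.
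\end{proof}

\begin{lemma}\label{lem:impact}
Every buyer $j$ satisfies
\[
\E_b[z_j\cdot\Delta_j]\le\tfrac12\,\E_b\big[\one_{Q^\circ}(r_j+\Lambda_j)\big]+9d^2\eta\,\bar v_j .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:window}(a), supplies outside $Q^\circ$ contribute at most $d\eta\bar v_j$ to the left side.

For the remaining supplies, fix an object $i$ and all coordinates of $b$ except $t=b_i$. We apply Lemma~\ref{lem:parts} with
\[
\phi(t)=\Phi_j(b),\qquad \omega(t)=\one_{Q^\circ}(b)\,f(b)\,z_{ij}(b),\qquad
G(t)=\begin{cases}r_j(b)+\Lambda_j(b)&\text{if }b\in Q^\circ,\\ K\bar v_j&\text{otherwise.}\end{cases}
\]
Its hypothesis holds by \eqref{eq:gradient} and Lemma~\ref{lem:window}.

Only those $t$ with $\omega(t-1)>0$ contribute to the right side in Lemma~\ref{lem:parts}. For them, $b-\chi_i\in Q^\circ$ and hence $b\in Q$. Smoothness and Lemma~\ref{lem:demand} give
\[
\omega(t-1)\le e^{1/\sigma}f(b)\,z_{ij}(b).
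\]
If $b\in Q^\circ$, the coefficient of $G(t)$ is therefore at most
\[
\Big(\frac{e^{1/\sigma}}{K}+e^{1/\sigma}-1\Big)f(b)z_{ij}(b)\le\frac{2e^{1/5}}{5d}\,f(b)z_{ij}(b)\le\frac1{2d}\,f(b)z_{ij}(b).
\]
If $b\notin Q^\circ$, the whole term is at most $(K+1)e^{1/5}\,\bar v_jf(b)z_{ij}(b)\le8d\,\bar v_jf(b)z_{ij}(b)$.

Now sum over the fixed coordinates and over $i$, and use $\sum_i z_{ij}(b)\le d$. We obtain
\[
\E_b[\one_{Q^\circ}\,z_j\cdot\Delta_j]\le\tfrac12\,\E_b\big[\one_{Q^\circ}(r_j+\Lambda_j)\big]+8d^2\eta\,\bar v_j .\qedhere
\]
\end{proof}

\subsection{Gaps are bounded by revenue}

A single gap can be as large as the whole price range, and bids are unbounded. On average, however, the gaps are small compared to the revenue.

\begin{lemma}\label{lem:gaps}
We have $\displaystyle\sum_{c\in\Omega}\E_b[\one_{Q^\circ}\Gamma_c]\le\frac{80\,d}{\sigma B}\,\E_b[p(b)\cdot b]$.
\end{lemma}

\begin{proof}
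Fix $c$, a threshold $\theta\ge0$, and all coordinates of $b$ except $b_c$. The price $p_c$ does not increase along this line. So at most $L$ of its points satisfy $b\in Q^\circ$ and $p_c(b)\le\theta<p_c(b-L\chi_c)$.

If there is such a point, let $b^*$ be the most probable one. Consider the $\sigma$ points $b^*-(L+k)\chi_c$ with $0\le k<\sigma$. Since $L+\sigma\le2.4\,\sigma$, they lie in $Q$ and each has probability at least $e^{-2.4}f(b^*)$. At each of them the price of $c$ exceeds $\theta$. Summing over all lines gives
\[
\Pr\big[b\in Q^\circ,\ p_c(b)\le\theta<p_c(b-L\chi_c)\big]\le\frac{e^{2.4}L}{\sigma}\,\Pr\big[b\in Q,\ p_c(b)>\theta\big].
\]
Note that $e^{2.4}L\le80d$. Integrating over $\theta$ yields $\E_b[\one_{Q^\circ}\Gamma_c]\le(80d/\sigma)\,\E_b[\one_Q\,p_c]$. Finally, $b_c\ge B$ on $Q$.
\end{proof}

\subsection{The efficiency guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
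We may assume that $\eta\le1/10$, since otherwise the claimed factor is negative. By \eqref{eq:eq} we have $\E[u_j]\ge0$, and $u_j\le\bar v_j$. Hence $\E[r_j]$ is finite, and
\[
\E[p(b)\cdot b]\le\E[\SW]\le\E[\OPT].
\]
The supply is independent of the valuations and bids, so we can average Lemma~\ref{lem:impact} over them. Together with \eqref{eq:regret}, and after subtracting $\frac12\E[r_j]$ from both sides, this gives
\[
\E[r_j]\le\E[\one_{Q^\circ}\Lambda_j]+18d^2\eta\,\E[\bar v_j].
\]
Sum over $j$, and apply \eqref{eq:loss} and Lemmas~\ref{lem:marginal} and~\ref{lem:gaps}. We get
\[
\E[\OPT-\SW]\le5d\cdot\frac{80d}{\sigma B}\,\E[p(b)\cdot b]+18d^2\eta\sum_{j\in N}\E[\bar v_j].
\]
For $b\in Q^\circ$ every bundle in $X$ is available, so $\OPT(b)\ge\bar v_j$. Therefore $\E[\bar v_j]\le\E[\OPT]/(1-\eta)\le\frac{10}{9}\E[\OPT]$, and the theorem follows.
\end{proof}

The same proof covers approximate equilibria. If \eqref{eq:eq} holds up to an additive error $\eps$ for each buyer, the bound on the expected loss grows by at most $3n\eps$.

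\begin{proof}[Proof of Corollary~\ref{cor:binomial}]
Let $a=3\sqrt{B\lambda}\le B$, and let $Q$ consist of the supplies with $|b_i-2B|\le a$ for all $i$. Neighboring probabilities in $Q$ differ by a factor of at most $(2B+a)/(2B-a)\le e^{2a/B}$. So we may take $\sigma=\lfloor\sqrt{B/\lambda}/6\rfloor\ge5d$. The set $Q^\circ$ contains all supplies with $|b_i-2B|\le2\sqrt{B\lambda}$ for all $i$. By Hoeffding's inequality we may take $\eta=2me^{-2\lambda}\le1/(nd^2B^2)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:withhold}]
Let $Q$ be the support of $b=b^0-w$. Since $B\ge4M$, all entries of a supply in $Q$ are at least $B/2$.

Let $Y$ be an integer random variable with $\Pr[Y=k]$ proportional to $e^{-|k|/\sigma}$. Then $\Pr[|Y|>a]\le e^{-a/\sigma}$ for all integers $a\ge0$, and conditioning on $|Y|\le M$ only lowers this probability. If $b\notin Q^\circ$, then $|w_i-M|>M-3\sigma=\sigma\lambda$ for some $i$. This has probability at most $me^{-\lambda}\le1/(ndB)$. So the supply is $(B/2,\,5d,\,1/(ndB))$-smooth, and Theorem~\ref{thm:main} gives
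\[
\E[\OPT(b)-\SW(b)]\le\frac{180\,d}{B}\,\E[\OPT(b^0)].
\]
To bound the value of the withheld copies, let $q$ be Walrasian for the true valuations at supply $b$. We have $w_i\le2M\le(4M/B)\,b_i$. So \eqref{eq:dual} gives
\[
\OPT(b^0)-\OPT(b)\le q\cdot w\le\frac{4M}{B}\,q\cdot b\le\frac{4M}{B}\,\OPT(b^0).
\]
Adding the two bounds proves the theorem, because $180d+4M=20d(\lambda+12)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

With one object, a bid is a non-increasing sequence of $d$ marginal bids. The highest marginal bids win, and the price is the highest losing one, or zero. For a buyer of unit demand, truthful bidding is then a best response to any bids of the others. So we only need to check deviations of buyers with larger demand.

\subsection{The rate for smooth supply is tight}

Let $d\ge2$, $\sigma\ge5d$, $M\ge3\sigma$ and $B\ge2M$ be integers, and put $T=B+M$. Consider one object with supply $b=T+\ell$, where $\Pr[\ell=k]$ is proportional to $e^{-|k|/\sigma}$ for $|k|\le M$. As in the proof of Theorem~\ref{thm:withhold}, this supply is $(B,\sigma,e^{3-M/\sigma})$-smooth.

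\begin{proposition}\label{prop:tight}
For this supply, and with ties broken in favor of buyer~$1$, there are truncated additive valuations and a pure Nash equilibrium that loses at least a $d^2/(81\sigma B)$ fraction of $\E[\OPT(b)]$.
\end{proposition}

\begin{proof}
Let $\eps=\lfloor d/2\rfloor/(3\sigma)$. Buyer~$1$ has demand $d$ and value $1+\eps$ per copy. There are $T$ further buyers of unit demand and value $1$, who bid truthfully.

Suppose that exactly $q$ marginal bids of buyer~$1$ are at least $1$. If $\ell<q$, she wins $q$ copies at a price of at least $1$, so her utility is at most $q\eps$. If $\ell\ge q$, she wins at most $\min\{\ell,d\}$ copies, so her utility is at most $(1+\eps)\min\{\ell,d\}$. She attains both bounds by bidding $1+\eps$ for $q$ copies and zero for the others. Let $F(q)$ be her expected utility from this bid. For $q\ge1$,
\[
F(q)-F(q-1)=\eps\Pr[\ell\le q-1]-(q-1)\Pr[\ell=q-1].
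\]
For $0\le k<d$ we have $\Pr[\ell=k]\ge e^{-1/5}/(2\sigma+1)\ge1/(3\sigma)$. So the difference is at most zero once $q>\lfloor d/2\rfloor$. Hence she has a best response with $q\le\lfloor d/2\rfloor$, and this gives an equilibrium.

Whenever $\ell\le0$, she receives $q$ copies instead of $d$. The expected loss is thus at least $\frac12\lceil d/2\rceil\eps\ge d^2/(27\sigma)$, while $\OPT(b)\le3B$.
\end{proof}

\subsection{The supply needs a soft upper tail}\label{sec:sharp-top}

The next construction works for every tie-breaking rule. It shows that buyers will give up profitable purchases at all supplies in order to protect low prices at the few largest ones.

\begin{proposition}\label{prop:top}
Let $d=2h\ge2$ and $B\ge2d$. Let one object have supply $b=B-w$ for a random integer $w\in[0,B/2]$. Let $M\ge0$ be an integer with $\varphi\coloneqq\Pr[w\le M]>0$. Then some market with at most $2B$ buyers has a pure Nash equilibrium that loses at least a $\varphi e^{-6M/d}/1300$ fraction of $\E[\OPT(b)]$.
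\end{proposition}

\begin{proof}
Let $\rho=1+3/h$ and $\eps=\varphi\rho^{-(M+h)}/2$. For integers $t$ define
\[
g(t)=\min\{1,\max\{\eps,\rho^{-t}\}\}\qquad\text{and}\qquad P(t)=1+\eps-g(t).
\]
The function $P$ is non-decreasing, takes values in $[\eps,1]$, and grows by at most $3/h$ per step.

There are $q=\lfloor B/(4h)\rfloor$ \emph{large} buyers. Each has marginal value $4$ for her first $h$ copies and $1+\eps$ for the next $h$. She bids $4$ for $h$ copies and zero for the others. Let $T=B-qh$. For each $t\in\{-h,\dots,T\}$ there is a truthful \emph{small} buyer of unit demand and value $P(t)$.

Under these bids, each large buyer gets $h$ copies, the small buyers get $T-w\ge B/4\ge qh$ copies, and the price is $P(w)$. Moving $qh\ge B/8$ copies from small to large buyers would gain at least $\eps$ per copy. Since $\OPT(b)\le4B$, the relative loss is at least $\eps/32\ge\varphi e^{-6M/d}/1300$.

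It remains to check that no large buyer wants to deviate. If she wins $h+k$ copies, where $-h\le k\le h$, then the price is at least $P(w+k)$. For $k<0$ she gives up a surplus of at least $3|k|$ and saves at most $h\cdot3|k|/h$, so she does not gain. For $k\ge0$ her gain is at most
\[
(h+k)\,g(w+k)-h\,g(w).
\]
Note that $(h+k)\rho^{-k}\le h(h+k)/(h+3k)\le h-k/2$. There are two cases.
\begin{itemize}[itemsep=0pt]
\item If $g(w+k)=\rho^{-(w+k)}$, the gain is at most $-k\rho^{-w}/2$. This case applies whenever $w\le M$, and then the gain is at most $-k\eps/\varphi$.
\item Otherwise $g(w+k)=\eps$. Then the price is at least $1$ and the gain is at most $k\eps$.
\end{itemize}
Let $h+k^*$ be the number of her marginal bids that are at least $1$. In the second case $k\le k^*$. So she never gains if $k^*\le0$, and otherwise she never gains more than $k^*\eps$.

Let $k^*\ge1$ and $w\le M$. We claim that she wins at least $h+k^*$ copies. If she won $h+k$ copies with $k<k^*$, the price would be at least $1$. The object would be sold out, so at least $T-w-k$ small buyers would win. One of them has value at most $P(w+k+1)\le P(M+h)<1$, a contradiction. Her expected gain is therefore at most $k^*\eps-\varphi\cdot k^*\eps/\varphi=0$.
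\end{proof}

If $w$ is uniform on $\{0,\dots,\sigma-1\}$ with $\sigma\le B/2$, the choice $M=0$ gives a loss of $\Omega(1/\sigma)$. So small point probabilities alone, as assumed in \cite{CT16}, cannot give the rate of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M$ be an integer median of the number $w$ of withheld copies. If $M\ge(d/12)\ln(B/d)$, take $B$ truthful buyers of unit demand and value $1$. The relative loss is $\E[w]/B\ge M/(2B)$, which suffices. Otherwise apply Proposition~\ref{prop:top} with $\varphi\ge1/2$. The relative loss is at least
\[
\frac{\sqrt{d/B}}{2600}\ge\frac{d\ln(B/d)}{2600\,B}.
\]
In both cases we add truthful buyers of value zero until there are $2B$ buyers.
\end{proof}

\subsection{Comparison to random participation}

The other standard model of uncertainty keeps the supply fixed and lets buyers be absent at random \cite{Swi01,FILRS}. In the market below, this makes the demand for each object fluctuate by about $\sqrt B$. Yet the rate of Corollary~\ref{cor:binomial} fails, because the demands for the two objects fluctuate together.

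\begin{proposition}\label{prop:participation}
Let $d=2$, let two objects have fixed supply $B$ each, and let buyers be present independently with probability $1/2$. For all large $B$, some market with $O(B)$ buyers has a pure Bayes--Nash equilibrium that loses an $\Omega(B^{-1/2})$ fraction of the expected optimal welfare.
\end{proposition}

\begin{proof}
Write $[s,t]$ for the separable valuation $y\mapsto s\min\{y_1,1\}+t\min\{y_2,1\}$. Let $T=\lceil8\sqrt B\rceil$, $H=3T+3$ and $\eps=1/10$. For $\ell=1,\dots,T$ there is a truthful \emph{low} buyer. Her valuation is $[3\ell+1,3\ell]$ if $\ell$ is even and $[3\ell,3\ell+1]$ if $\ell$ is odd. There are also $2(B-2)$ \emph{high} buyers with truncated additive valuations of demand two. Half of them have values $(H+\eps,H)$ per copy and bid $[H+\eps,H]$. The others have values $(H,H+\eps)$ and bid $[H,H+\eps]$.

Fix a buyer who is present. Let $a_i$ and $a_i'$ be the $B$-th and the $(B-1)$-st highest bid of the others for object $i$, where missing bids count as zero. Whatever she bids, the price of $i$ is at least $a_i$ if she wins one copy, and at least $a_i'$ if she wins two. Her prescribed bid lets her buy one copy at price $a_i$ whenever this is profitable. So she can gain only by winning two copies of one object. This settles the case of low buyers.

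Consider a high buyer with values $(H+\eps,H)$. The other kind is symmetric. Her prescribed bid gives utility $2H+\eps-a_1-a_2$. Call a realization \emph{flat} if at least $B$ other high buyers are present, or if at most $B-2$ other buyers are present at all. In a flat realization $a_1=a_2=a_1'=a_2'$. In all others $\min\{a_1',a_2'\}\ge\max\{a_1,a_2\}+2$. Thus a deviation $\beta$ gains only when it wins two copies of object $1$ in a flat realization, and then it gains at most $\eps$.

Suppose that this happens in some realization. There $p_1\ge a_1'=a_2\ge p_2$, since object $2$ is either free or sold to $B$ other buyers. It follows that $\beta(2\chi_1)\ge\beta(\chi_1+\chi_2)$. So $p_1\ge p_2$ whenever $\beta$ wins $\chi_1+\chi_2$. Now consider a realization with $a_2=a_1+1$. If $\beta$ wins $\chi_1+\chi_2$, then $p_1\ge p_2\ge a_2$, and she loses at least $1$. If it wins fewer than two items, she loses at least $H-(3T+1)=2$. If it wins two copies of one object, she loses at least $4-\eps$. Her expected gain is therefore at most $\eps-\Pr[a_2=a_1+1]$.

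The number $F$ of other high buyers who are present is binomial with parameters $2B-5$ and $1/2$. By the central limit theorem, $\Pr[B-\sqrt B\le F<B]\ge0.42-o(1)$. Given such an $F$, the pair $(a_1,a_2)$ is the bid of the $(B-F)$-th highest low buyer who is present, and this buyer exists with probability $1-o(1)$. The distances between consecutive present low buyers are geometric, so her index has either parity with probability at least $1/3-o(1)$. Hence $\Pr[a_2=a_1+1]\ge0.14-o(1)>\eps$, and the bids form an equilibrium.

With probability at least $1/2-o(1)$, at most $B$ high buyers are present, including at least $B/4$ of each kind. They all receive $\chi_1+\chi_2$, and each pair of different kinds could gain $2\eps$ by trading. The expected loss is $\Omega(B)$, while the optimal welfare is at most $2B(H+1)=O(B^{3/2})$.
\end{proof}

\section{Conclusion and outlook}

Prices per object cannot reproduce VCG payments once buyers want several items. We have shown that, for strong gross substitutes with bounded demand, they still come close to full efficiency in every equilibrium of the proxy auction if the supply is slightly and smoothly uncertain. The proof uses the monotonicity of buyer-optimal prices twice. It lets a buyer's regret pay for her price impact, and it limits the number of buyers who can be marginal at the same time.

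Our lower bound for withholding contains the factor $\log(B/d)$, while the upper bound contains $\log(nmB)$. We do not know whether the numbers of buyers and objects have to appear. Our analysis also relies on proxies. In an open ascending auction, buyers can react to the price path and punish each other, and it remains open which information the auctioneer may disclose without losing the guarantee. Finally, it would be interesting to know whether similar rates hold in two-sided markets with several objects.

\begin{thebibliography}{99}\small

\bibitem{Aus06} L.~M. Ausubel. An efficient dynamic auction for heterogeneous commodities. \emph{American Economic Review} 96(3), 2006.

\bibitem{ACPRW} L.~M. Ausubel, P.~Cramton, M.~Pycia, M.~Rostek, M.~Weretka. Demand reduction and inefficiency in multi-unit auctions. \emph{Review of Economic Studies} 81(4), 2014.

\bibitem{AB19} E.~M. Azevedo, E.~Budish. Strategy-proofness in the large. \emph{Review of Economic Studies} 86(1), 2019.

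\bibitem{BLNP} M.~Babaioff, B.~Lucier, N.~Nisan, R.~Paes Leme. On the efficiency of the Walrasian mechanism. In \emph{EC}, 2014. arXiv:1311.0924.

\bibitem{BDGLPR} D.~Bil\`o, G.~D'Angelo, L.~Gual\`a, S.~Leucci, G.~Proietti, M.~Rossi. Single-source shortest $p$-disjoint paths: fast computation and sparse preservers. In \emph{STACS}, 2022.

\bibitem{CT16} R.~Cole, Y.~Tao. Large market games with near optimal efficiency. In \emph{EC}, 2016. arXiv:1508.07370.

\bibitem{CS06} M.~W. Cripps, J.~M. Swinkels. Efficiency of large double auctions. \emph{Econometrica} 74(1), 2006.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{EMPRV} K.~Eickhoff, S.~T. McCormick, B.~Peis, N.~Rieken, L.~Vargas Koch. A flow-based ascending auction to compute buyer-optimal Walrasian prices. \emph{Networks}, 2024. arXiv:2304.14262.

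\bibitem{ENPRVV} K.~Eickhoff, M.~Neuwohner, B.~Peis, N.~Rieken, L.~Vargas Koch, L.~A. V\'egh. Faster dynamic auctions via polymatroid sum. arXiv:2310.08454.

\bibitem{FILRS} M.~Feldman, N.~Immorlica, B.~Lucier, T.~Roughgarden, V.~Syrgkanis. The price of anarchy in large games. In \emph{STOC}, 2016. arXiv:1503.04755.

\bibitem{GS99} F.~Gul, E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory} 87(1), 1999.

\bibitem{GS00} F.~Gul, E.~Stacchetti. The English auction with differentiated commodities. \emph{Journal of Economic Theory} 92(1), 2000.

\bibitem{HSV26} J.~Hartline, A.~Shah, M.~vonAllmen. Robust analysis of first-price auctions with large supply. arXiv:2611.10294.

\bibitem{KM89} P.~D. Klemperer, M.~A. Meyer. Supply function equilibria in oligopoly under uncertainty. \emph{Econometrica} 57(6), 1989.

\bibitem{McA07} D.~McAdams. Adjustable supply in uniform price auctions: non-commitment as a strategic tool. \emph{Economics Letters} 95(1), 2007.

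\bibitem{MT07} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{Mur03} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{RP76} D.~J. Roberts, A.~Postlewaite. The incentives for price-taking behavior in large exchange economies. \emph{Econometrica} 44(1), 1976.

\bibitem{RSW94} A.~Rustichini, M.~A. Satterthwaite, S.~R. Williams. Convergence to efficiency in a simple market with incomplete information. \emph{Econometrica} 62(5), 1994.

\bibitem{Swi01} J.~M. Swinkels. Efficiency of large private value auctions. \emph{Econometrica} 69(1), 2001.

\end{thebibliography}

\end{document}
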